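# The Price of Borrowing Validation Data from Another Population in Nonparametric Regression with Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression with some mismeasured covariates when the validation sample comes from another population that shares only the error mechanism. No form is specified for the mechanism, and it need not be invertible. The covariates are periodic, of total dimension $D$, with densities bounded above and below. The errors have sub-exponential tails on a scale $\sigma$. The regression function, the conditional error moments and the ratio of the two covariate densities have known Hölder smoothness $s>1$, $r\ge0$ and $t\ge0$.

We show that the change of population adds an error of order $\sigma^{1+r+t}$, which no sample size removes. It leaves the minimax rate unchanged, for all sample sizes and error scales, if and only if $r+t\ge s-1$. When $r=t=0$, validation data do not improve the rate at all. We determine the minimax rate jointly in $\sigma$ and both sample sizes whenever $r+t>D(s-1)/(2s+D)$ or $r+t=0$.

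## 1. Introduction

Let a scalar response follow the model
$$Y=g(X,Z)+\varepsilon ,\tag{1}$$
where $Z$ is recorded exactly and $X$ is replaced by a surrogate $W$ such that
$$E[\varepsilon\mid W,Z]=0 .\tag{2}$$
A primary sample contains $N$ copies of $(Y,W,Z)$. An independent validation sample contains $n$ copies of $(X,W,Z)$. The source paper [1] estimates $g$ in this design without an error model, by Tikhonov regularization of an estimated integral equation.

That construction requires both samples to come from one population. A validation sample without responses, however, is often borrowed from another study. The usual hope is then that the law of $W$ given $(X,Z)$ carries over, although the law of $(X,Z)$ does not [2]. Let $\rho$ be the ratio of the primary to the validation density of $(X,Z)$. The integral equation of [1] is then solved by $g\rho$ instead of $g$. The ratio $\rho$ must itself be recovered through the noisy surrogate, since $X$ is never seen in the primary population. We ask when an unspecified error mechanism can be transported in this way, and at what price.

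Earlier work leaves this question open.

- The nonparametric validation estimators [1], [3] use one population. Minimax results for the related instrumental variable problem [4], [5] also impose link conditions on the operator. The authors of [4] note that lower bounds in both sample sizes are largely missing.
- Transport between populations is studied in [6] for regression calibration, and in [7] for additive errors independent of $X$ given $Z$.
- Deconvolution methods [8], [9] take an additive error law as known.
- Small-error expansions go back at least to [10]. The closest nonparametric result [11] uses an instrument and smooth densities to reduce the bias to third or fourth order.
- For interval-censored regressors with an unrestricted design, loss of point identification is classical [12].

Under the conditions in the abstract, stated fully in Section 3, we prove that the minimax $L_2$ error is at least of order
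$$N^{-\frac{s}{2s+D}}+\sigma^{s}+\sigma^{1+r+t}+\min\Big\{\Big(\frac{\sigma^2}{n}\Big)^{\frac{s}{2s+D}},\ \sigma n^{-\frac r{2r+D}}\Big\}.$$
We attain this order when $r+t>D(s-1)/(2s+D)$ or $r+t=0$. The third term is the price of transport, and in it the smoothness of the mechanism and that of the population shift add. Either can therefore compensate for the complete absence of the other. We also find the cost of a mechanism that transports only approximately.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Description of the Estimator

Put $V=(X,Z)$ and $U=(W,Z)$. To avoid boundary effects, both take values in the torus $\mathbb T^D=(\mathbb R/\mathbb Z)^D$. The variable $X$ has $d$ coordinates, with $1\le d\le D$. Write
$$W=X+\sigma\xi,\qquad \sigma\xi\in[-\tfrac12,\tfrac12)^d .$$
Let $P$ and $Q$ denote the primary and validation laws, and also expectation under them. The densities of $V$ are $p$ and $q$, and $\rho=p/q$.

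A *channel* is a conditional law of $\xi$ given $V$. We describe it by the normalized moments $\mu_\alpha(v)=E[\xi^\alpha\mid V=v]/\alpha!$, for $\alpha\in\mathbb N_0^d$. The distance between two channels is
$$\Delta(\kappa,\kappa')^2=\sum_\alpha 8^{-|\alpha|}\|\mu_\alpha-\mu'_\alpha\|^2,$$
where $\|\cdot\|$ is the norm of $L_2(\mathbb T^D)$.

If the two channels $\kappa_P$ and $\kappa_Q$ coincide, then for bounded $f$ and $\varphi$,
$$Q[\rho(V)\varphi(U)]=P[\varphi(U)],\tag{3}$$
$$P[(Y-f(U))\varphi(U)]-Q[\rho(V)(f(V)-f(U))\varphi(U)]=P[(g-f)(V)\varphi(U)].\tag{4}$$
In (4), the validation population enters only through $f(V)-f(U)$, which is of order $\sigma$. We solve (3) at a bandwidth $k$ and (4) at a bandwidth $h$.

Fix a smooth even function $a:\mathbb R^D\to[0,1]$ that equals one on $[-1,1]^D$ and vanishes outside $[-2,2]^D$. Define the kernel
$$S_k(x)=\sum_{l\in\mathbb Z^D}a(kl)e^{2\pi i l\cdot x}.$$
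Let $B$ be the density bound and $\mathcal H(s,L)$ the Hölder ball of Section 3. Fix $\eta>0$ and set
$$m=\min(n,N),\qquad \theta=1-\frac1{2B^2},\qquad A=\frac{s}{D\log(1/\theta)},\qquad J=\lceil A\log m\rceil .$$
Choose $\gamma\in[\theta,1)$ with $2A\log(1/\gamma)\le\eta/(D+\eta)$.

For $0\le j<J$ and $0\le i\le J$, take disjoint primary batches of sizes $\lfloor(1-\gamma)^2\gamma^{i+j}N\rfloor$. Take validation batches in the same way, with $n$ in place of $N$. Denote the batch averages by $P_{ji}$ and $Q_{ji}$.

Start from $f_J=0$. For $j=J-1,\dots,0$, carry out two steps.

**Step 1.** Put $u_{J+1}=0$. For $i=J,\dots,1$, let
$$u_i(x)=S_k*u_{i+1}(x)+B^{-1}\big\{P_{ji}[S_k(x-U)]-Q_{ji}[u_{i+1}(V)S_k(x-U)]\big\}.\tag{5}$$
Set $\hat\rho_j=u_1$.

**Step 2.** With $f=f_{j+1}$, form
$$F_j(x)=S_h*f(x)+B^{-1}\big\{P_{j0}[(Y-f(U))S_h(x-U)]-Q_{j0}[\hat\rho_j(V)(f(V)-f(U))S_h(x-U)]\big\}.\tag{6}$$
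Let $f_j$ be the $L_2$ projection of $F_j$ onto the closed convex set $\mathcal H(s,L)$.

The estimator is $\hat g=f_0$.

**Remark 2.1.** When $n$ is small, we first estimate the channel. We then run the same algorithm on a synthetic validation sample drawn from the estimate. The proof of Theorem 3.1 specifies when and how.

**Remark 2.2.** Several ingredients are borrowed. Equation (3) is the moment equation of label-shift correction [13]. The difference form of (4) is that of prediction-powered estimators [14]. The recursions are Richardson iterations. Undersmoothing a nuisance estimate on separate data, to obtain a product of biases, follows [15], [16]. The specific difficulty here is that neither $\rho$ nor the channel can be inverted exactly, so the product structure has to be established (Lemmas A.3 and A.4).

## 3. Theoretical Properties

For $u>0$, let $\mathcal H(u,L)$ consist of the periodic functions whose derivatives of order at most $\lceil u\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $u-\lceil u\rceil+1$ and constant $L$. Membership in $\mathcal H(0,L)$ means no restriction.

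Fix $s>1$, $r,t\ge0$, $L\ge2$ and $B\ge3$. We make the following assumptions.

**(A1)** Under $P$, (1) and (2) hold, $E\varepsilon^2\le B$, and $g\in\mathcal H(s,L)$.

**(A2)** $B^{-1}\le p,q\le B$, and $\rho\in\mathcal H(t,L)$.

**(A3)** Both channels satisfy (i) $E[e^{|\xi|_1}\mid V]\le B$, and (ii) $\mu_\alpha\in\mathcal H(r,L)$ for every $\alpha$.

**(A4)** $\Delta(\kappa_P,\kappa_Q)\le\zeta$.

Exact transport is the case $\zeta=0$. Neither $p$ nor $q$ need be smooth, and $W$ may be discrete. No completeness, source or link condition is imposed. Constants $c,C$ depend only on $s,r,t,d,D,B,L$ and, in upper bounds, on $\eta$.

**Proposition 3.1.** *Assume (A1)–(A4), where (A3)(ii) is needed only for $\kappa_P$. There are constants $c_0,C_0$ with the following property. Suppose that*
$$m^{-1/D}\le h\le1,\qquad C_0m^{-1/(D+\eta)}\le k\le1,\qquad \sigma\le c_0\min(h,k),$$
*and that $h\ge8k$ if $r>0$. Then*
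$$\big(E\|\hat g-g\|^2\big)^{1/2}\le C\Big\{h^s+\frac1{\sqrt{Nh^D}}+\frac{\sigma}{\sqrt{nh^D}}+\sigma k^{r+t}+\sigma\zeta\Big\}.\tag{7}$$

Let $R=\inf_{\tilde g}\sup(E\|\tilde g-g\|^2)^{1/2}$. The supremum runs over all pairs $(P,Q)$ satisfying (A1)–(A4), and the infimum over all estimators based on the two samples. Put
$$v_n=\min\big\{(\sigma^2/n)^{s/(2s+D)},\ \sigma n^{-r/(2r+D)}\big\},$$
$$\delta=N^{-s/(2s+D)}+\sigma^s+\sigma^{1+r+t}+v_n+\sigma\zeta .$$

**Theorem 3.1.** *For every $\eta>0$ and all $N,n\ge1$, $0<\sigma\le1/4$ and $0\le\zeta\le1$,*
$$c\,\delta\ \le\ R\ \le\ C\big(\delta+\sigma m^{-(r+t)/(D+\eta)}\big).\tag{8}$$
*Consequently $R\asymp\delta$ in each of the following cases:*

1. *$r+t>D(s-1)/(2s+D)$;*
2. *$r=t=0$;*
3. *$m\ge\sigma^{-D-\eta}$ for some fixed $\eta>0$.*

*The lower bound holds even if $Y$ is binary and conditionally independent of $W$ given $(X,Z)$.*

**Corollary 3.1.** *Let $\zeta=0$.*

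*(i) If $r=t=0$, then $R\asymp N^{-s/(2s+D)}+\sigma$ for every $n$. This rate is attained without the validation sample.*

*(ii) Let $R_{\rm same}$ be the minimax risk under the further restriction $q=p$. Then $R\le CR_{\rm same}$ for all $N,n,\sigma$ if and only if $r+t\ge s-1$.*

The term $\sigma^{1+r+t}$ has a simple source. The density ratio can oscillate at wavelength $\sigma$ with amplitude $\sigma^t$, and the surrogate can erase that oscillation. The mean error can oscillate at the same wavelength with amplitude $\sigma^{1+r}$. The product of the two oscillations contains a slowly varying component, which is indistinguishable from a change in $g$.

**Remark 3.1.** The results have three limits.

- The threshold in case 1 is smaller than both $s-1$ and $D/2$. For positive $r+t$ at or below it, and small $m$, the two sides of (8) can differ. We do not determine the rate there.
- The estimator uses the constants of the class and $\sigma$, though not $\zeta$.
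- For fixed $\sigma$ the risk does not tend to zero. By the lower bound, this is unavoidable under (A1)–(A4).

## 4. Examples

We illustrate the theorem by exact exponents and report no simulations.

Suppose that the unreduced error $\xi$ has conditional density $f(\xi\mid v)$, and that the Hölder-$r$ norm of $f(\xi\mid\cdot)$ is integrable against $e^{|\xi|_1}$. Then (A3) holds for suitable $B$ and $L$, because $|\xi^\alpha|/\alpha!\le e^{|\xi|_1}$. This covers Gaussian errors whose mean and nonvanishing scale are $r$-smooth functions of $(X,Z)$. Rounding, heaping and arbitrary mechanisms with $|W-X|_1\le\sigma$ are covered by $r=0$.

Take scalar $X$ and $Z$, as in [1], with $s=3$ and $\zeta=0$. The error-free rate is $N^{-3/8}$. Table 1 gives the largest order of $\sigma$ at which this rate is attainable, and the smallest order of $n$ needed at that $\sigma$. Every row falls under case 1 or case 2 of Theorem 3.1.

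**Table 1.** Requirements for the error-free rate when $D=2$ and $s=3$.

| $r$ | $t$ | irreducible error | largest $\sigma$ | smallest $n$ |
|---|---|---|---|---|
| 0 | 0 | $\sigma$ | $N^{-3/8}$ | none needed |
| 0 | 1 | $\sigma^2$ | $N^{-3/16}$ | $N^{5/8}$ |
| 1 | 0 | $\sigma^2$ | $N^{-3/16}$ | $N^{5/8}$ |
| 0 | 2 | $\sigma^3$ | $N^{-1/8}$ | $N^{3/4}$ |
| 1 | 1 | $\sigma^3$ | $N^{-1/8}$ | $N^{3/4}$ |
| 4 | 0 | $\sigma^3$ | $N^{-1/8}$ | $N^{5/8}$ |

## Appendix

### Preliminaries

Let $\mathcal T(b)$ be the space of real trigonometric polynomials with frequencies in $[-b,b]^D$. Bernstein's inequality gives $\|\partial^\alpha\psi\|\le(2\pi b)^{|\alpha|}\|\psi\|$ on $\mathcal T(b)$, and the same holds in the supremum norm.

For every $k>0$, convolution with $S_k$ has the following standard properties:

- it contracts $L_2$, maps into $\mathcal T(2/k)$, and fixes $\mathcal T(1/k)$;
- $\|S_k\|_1\le C$;
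- $\|S_k*f-f\|_\infty\le Ck^u$ for $f\in\mathcal H(u,L)$, and for bounded $f$ when $u=0$.

Let $G_k(x)=k^{-D}(1+|x|/k)^{-2D-1}$, where $|x|$ is the torus distance to zero. For $k\le1$, Poisson summation gives $|S_k|+k|\nabla S_k|\le CG_k$. Hence, for $\sigma\le k$ and $\Lambda=(1+|\xi|)^{2D+2}$,
$$|S_k(x-U)|\le C\Lambda G_k(x-V),\qquad |S_k(x-U)-S_k(x-V)|\le C\frac\sigma k\Lambda G_k(x-V).\tag{9}$$
By (A3)(i), each moment of $\Lambda$ given $V$ is bounded, and $|\mu_\alpha|\le B$.

Write $K_P\psi(v)=P[\psi(U)\mid V=v]$, and define $K_Q$ likewise. If $\psi\in\mathcal T(b)$ and $\sigma b$ is below a small constant, expanding each exponential gives
$$K_P\psi=\sum_\alpha\sigma^{|\alpha|}\mu^P_\alpha\,\partial^\alpha\psi,\qquad \|(K_P-K_Q)\psi\|_1\le C\zeta\|\psi\|.\tag{10}$$
The derivatives act on the first $d$ coordinates. The inequality follows from the expansion, Bernstein's inequality and Cauchy–Schwarz.

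Until the end of the proof of Proposition 3.1, its hypotheses are in force, with $c_0$ small and $C_0$ large.

**Lemma A.1.** *Define $Me(x)=S_k*e(x)-B^{-1}Q[e(V)S_k(x-U)]$. Then*
$$\|Me\|\le\theta\|e\|,\qquad \|M^ie\|_\infty\le C\theta^i\|e\|_\infty\quad(i\ge0).$$
*The same holds with $(P,h)$ in place of $(Q,k)$.*

*Proof.* By (9),
$$Me=S_k*((1-q/B)e)+\mathcal Re,\qquad |\mathcal Re|\le C(\sigma/k)\,G_k*|e|.$$
Also $0\le1-q/B\le1-B^{-2}$.

We use a weight, as in localization arguments for almost diagonal matrices [17]. For $0\le\lambda\le1$, let $w(x)=(1+\lambda|x-x_0|/k)^{-D}$. Then
$$|w(x)/w(y)-1|\le D\lambda(1+|x-y|/k)^D .$$
The function $G_k(x)(1+|x|/k)^D$ has bounded integral. Young's inequality therefore gives
$$\|wMe\|\le(1-B^{-2}+C\lambda+C\sigma/k)\|we\|,$$
with $C$ independent of $\lambda$. The factor is at most $\theta$ when $\lambda$ and $c_0$ are small. Taking $\lambda=0$ proves the first claim.

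Now fix a small $\lambda>0$. Cauchy–Schwarz gives $|Me(x_0)|\le CG_k*|e|(x_0)\le Ck^{-D/2}\|we\|$. Moreover $\|we\|\le Ck^{D/2}\|e\|_\infty$. Thus $|M^ie(x_0)|\le C\theta^{i-1}\|e\|_\infty$ for $i\ge1$ and every $x_0$. ∎

**Lemma A.2.** *For every $j$ and every $y\in L_2$,*
$$\sup_xE\hat\rho_j(x)^2\le C,\qquad \operatorname{Var}\langle\hat\rho_j,y\rangle\le\frac{C\|y\|^2}{\gamma^jm}.$$
*Moreover, there is a nonrandom $\rho_*$ such that*
$$\|\rho_*\|_\infty\le C,\qquad \|E\hat\rho_j-\rho_*\|_\infty\le C\theta^J,\qquad \|\rho_*-\rho\|\le C(k^t+\zeta),$$
*and*
$$\langle q\rho_*,K_Q\psi\rangle=\langle p,K_P\psi\rangle\quad\text{for all }\psi\in\mathcal T(1/k).\tag{11}$$

*Proof.* Put $b_0(x)=B^{-1}P[S_k(x-U)]$, which is bounded by (9). Recursion (5) reads $u_i=Mu_{i+1}+b_0+e_i$, where
$$e_i(x)=B^{-1}\{(P_{ji}-P)[S_k(x-U)]-(Q_{ji}-Q)[u_{i+1}(V)S_k(x-U)]\}.$$
Each $e_i$ has mean zero given the previously used batches. Iterating,
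$$u_i=\sum_{l=i}^JM^{l-i}(b_0+e_l).$$

*Second moments.* Let $m_*$ be the smallest batch size. Our choice of $\gamma$ gives $\gamma^{2J}\ge\gamma^2m^{-\eta/(D+\eta)}$. Hence $m_*k^D\ge cC_0^D$, with $c$ independent of $C_0$.

Let $H=\max_i\sup_x(Eu_i(x)^2)^{1/2}$, which is finite. Since $u_{i+1}$ is independent of batch $(j,i)$, (9) yields
$$Ee_i(x)^2\le C(1+H^2)/(m_*k^D).$$
For $l\ge1$, $M^l$ is an integral operator whose rows have $L_1$ norm at most $C\theta^l$, by Lemma A.1. Minkowski's inequality now gives $H\le C+C(1+H)(m_*k^D)^{-1/2}$. So $H\le C$ when $C_0$ is large.

*Variance.* By (9), $E[(S_k*y)(U)^2\mid V]\le C(G_k*|y|)(V)^2$ in both populations. Together with $H\le C$, this gives
$$E\langle e_l,y\rangle^2\le C\|y\|^2/(\gamma^{j+l}m).$$
The $e_l$ are uncorrelated, and the adjoint of $M$ has norm at most $\theta$. Therefore
$$\operatorname{Var}\langle\hat\rho_j,y\rangle\le C\sum_{l\ge1}\frac{\theta^{2(l-1)}\|y\|^2}{\gamma^{j+l}m}\le\frac{C\|y\|^2}{\gamma^jm}.$$

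*Mean.* Set $\rho_*=\sum_{l\ge0}M^lb_0$. Lemma A.1 gives the two supremum bounds. Pairing the identity $\rho_*=M\rho_*+b_0$ with $\psi\in\mathcal T(1/k)$ gives (11). Finally,
$$(I-M)(\rho_*-\rho)(x)=(S_k*\rho-\rho)(x)+B^{-1}\langle p,(K_P-K_Q)S_k(x-\cdot)\rangle .$$
The first term on the right has norm at most $Ck^t$. The second has norm at most $C\zeta$, by duality and (10). Since $\|M\|\le\theta$, the last bound follows. ∎

The next lemma shows that smooth multiples of low-frequency functions lie close to the range of $K_P$. It does not require $K_P$ to be injective.

**Lemma A.3.** *Let $r>0$, $\mu\in\mathcal H(r,L)$ and $u\in\mathcal T(1/(2k))$. There is $\psi\in\mathcal T(1/k)$ with*
$$\|\psi\|\le C\|u\|,\qquad \|\mu u-K_P\psi\|\le Ck^r\|u\|.$$

*Proof.* For a function $\nu\in\mathcal H(r,L)$, write $\nu^{(i)}=S_{2^{i+3}k}*\nu$. This function lies in $\mathcal T(2^{-i-2}/k)$, is bounded by $C$, and is uniformly within $C(2^ik)^r$ of $\nu$. Define
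$$\psi_0=\mu^{(0)}u,\qquad \psi_{i+1}=-\sum_{\alpha\ne0}\sigma^{|\alpha|}(\mu^P_\alpha)^{(i+1)}\partial^\alpha\psi_i .$$
By induction, $\psi_i\in\mathcal T((1-2^{-i-2})/k)$. Bernstein's inequality gives $\|\psi_{i+1}\|\le C(\sigma/k)\|\psi_i\|$, and (10) gives
$$\|K_P\psi_i-(\psi_i-\psi_{i+1})\|\le C(2^ik)^r\|\psi_i\|.$$
Take $c_0$ so small that $\|\psi_{i+1}\|\le2^{-r-1}\|\psi_i\|$, and put $\psi=\sum_i\psi_i$. Telescoping yields $\|K_P\psi-\psi_0\|\le Ck^r\|u\|$. Since also $\|\mu u-\psi_0\|\le Ck^r\|u\|$, the lemma follows. ∎

**Lemma A.4.** *For $f\in\mathcal H(s,L)$, define*
$$\mathcal D_f(x)=P[(f(V)-f(U))S_h(x-U)]-Q[\rho_*(V)(f(V)-f(U))S_h(x-U)].$$
*Then $\|\mathcal D_f\|\le C(h^s+\sigma k^{r+t}+\sigma\zeta)$.*

*Proof.* Replacing $f$ by $f_h=S_h*f$ changes $\mathcal D_f$ uniformly by at most $Ch^s$, by (9). Fix $y$ with $\|y\|=1$, and put $\varphi=S_h*y$. Then
$$\langle \mathcal D_{f_h},y\rangle=\langle p,\chi_P\rangle-\langle q\rho_*,\chi_Q\rangle,\qquad \chi_P=f_hK_P\varphi-K_P(f_h\varphi),$$
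with $\chi_Q$ defined likewise. By (10),
$$\chi_P=\sum_{\alpha\ne0}\mu^P_\alpha\varphi_\alpha,\qquad \varphi_\alpha=\sigma^{|\alpha|}\{f_h\partial^\alpha\varphi-\partial^\alpha(f_h\varphi)\}\in\mathcal T(4/h).$$

In the Leibniz expansion of $\varphi_\alpha$, every term carries at least one derivative of $f_h$. Because $s>1$, we have $\|\partial^\beta f_h\|_\infty\le C(4\pi/h)^{|\beta|-1}$ for $\beta\neq0$. Hence
$$\|\varphi_\alpha\|\le C\sigma(8\pi\sigma/h)^{|\alpha|-1}\le C\sigma4^{-|\alpha|}.$$
In particular, $\|\chi_P\|\le C\sigma$ and $\|\chi_P-\chi_Q\|_1\le C\sigma\zeta$.

There is $\psi\in\mathcal T(1/k)$ with
$$\|\psi\|\le C\sigma,\qquad \|\chi_P-K_P\psi\|\le C\sigma k^r .$$
For $r=0$, take $\psi=0$. For $r>0$, we have $4/h\le1/(2k)$, so we may apply Lemma A.3 to each $\mu_\alpha^P\varphi_\alpha$ and sum.

By (11),
$$\langle \mathcal D_{f_h},y\rangle=\langle q(\rho-\rho_*),\chi_P-K_P\psi\rangle+\langle q\rho_*,\chi_P-\chi_Q\rangle+\langle q\rho_*,(K_Q-K_P)\psi\rangle .$$
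The first term is at most $C(k^t+\zeta)\sigma k^r$ in absolute value. The other two are at most $C\sigma\zeta$. Taking the supremum over $y$ completes the proof. ∎

### Proof of Proposition 3.1

Condition on $f=f_{j+1}$, which is independent of all batches with first index $j$. Let $M_h$ be the operator of Lemma A.1 for $(P,h)$. By (2) and (6),
$$F_j-g=M_h(f-g)+(S_h*g-g)+B^{-1}(\mathcal D_f-I_1+I_2-I_3).$$
Here $I_2$ and $I_3$ are the sampling errors of the $P_{j0}$ and $Q_{j0}$ averages in (6), and
$$I_1(x)=\langle\hat\rho_j-\rho_*,y_x\rangle,\qquad y_x(v)=q(v)\,Q[(f(V)-f(U))S_h(x-U)\mid V=v].$$

We have $|f(V)-f(U)|\le C\sigma|\xi|$, so (9) gives $|y_x|\le C\sigma G_h(x-\cdot)$. Lemma A.2 and $\|S_h\|^2\le Ch^{-D}$ then yield
$$E\|I_1\|^2\le\frac{C\sigma^2}{\gamma^jmh^D}+C\theta^{2J},\qquad E\|I_2\|^2\le\frac{C}{\gamma^jNh^D},\qquad E\|I_3\|^2\le\frac{C\sigma^2}{\gamma^jnh^D}.$$
Note that $\theta^J\le m^{-s/D}\le h^s$ and $\sigma^2/m\le1/N+\sigma^2/n$.

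Let $b$ be the expression in braces in (7), and put $E_j=(E\|f_j-g\|^2)^{1/2}$. Projection onto $\mathcal H(s,L)$ does not increase the distance to $g$. Lemmas A.1 and A.4 therefore give
$$E_j\le\theta E_{j+1}+C\gamma^{-j/2}b .$$
Since $E_J\le L$ and $\gamma\ge\theta$, we obtain $E_0\le L\theta^J+Cb\sum_j\theta^{j/2}\le Cb$. ∎

### Proof of Theorem 3.1: upper bound

It suffices to treat $\eta\le2s$, with $\eta\le2r$ as well if $r>0$. Put
$$h_n=(\sigma^2/n)^{1/(2s+D)},\qquad \ell_n=n^{-1/(2r+D)},\qquad h_*=\max(h_n,\ell_n).$$
Then
$$v_n=\min(h_n^s,\sigma\ell_n^r)=\sigma(nh_*^D)^{-1/2}.\tag{12}$$
Define $h_0$ by
$$h_0^s=\delta-\sigma\zeta+\sigma m^{-(r+t)/(D+\eta)} .$$
In particular, $h_0\ge\max(\sigma,N^{-1/(2s+D)})$. If $h_n\ge\ell_n$, then $v_n=h_n^s$ and so $h_0\ge h_n$.

Let $C_1$ be a large constant. If a bandwidth chosen below exceeds one, then $h_0\ge c$, and the zero estimator suffices.

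*Case 1: $h_0\ge\ell_n$.* Then $h_0\ge h_*$ and $h_0\ge m^{-1/D}$. Choose
$$k=C_1(\sigma+m^{-1/(D+\eta)}),\qquad h=16C_1h_0 .$$
If $r>0$, the restrictions on $\eta$ give $m^{-1/(D+\eta)}\le h_0$, so $h\ge8k$. Proposition 3.1 and (12) bound the risk by $C(h_0^s+\sigma\zeta)$.

*Case 2: $h_0<\ell_n$.* Then $h_*=\ell_n$ and $v_n=\sigma\ell_n^r$. We first construct a channel $\tilde\kappa$ satisfying (A3)(i) such that
$$E\Delta(\tilde\kappa,\kappa_Q)^2\le C\ell_n^{2r}.\tag{13}$$
For $r=0$, the channel $\xi=0$ will do.

For $r>0$, we use the classical regression rate [18]. If the design density lies in $[B^{-1},B]$, the regression function lies in $\mathcal H(r,L)$, and the conditional variance is at most $\tau\ge1$, then some estimator has mean integrated squared error at most $C\tau n^{-2r/(2r+D)}$.

Apply this to the responses $\xi^\alpha/\alpha!$ in the validation sample, with $\tau=B4^{|\alpha|}$. The resulting estimates satisfy
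$$E\sum_\alpha8^{-|\alpha|}\|\hat\mu_\alpha-\mu^Q_\alpha\|^2\le C\ell_n^{2r}.$$
From a countable $\Delta$-dense set of channels satisfying (A3)(i), choose $\tilde\kappa$ whose distance to $(\hat\mu_\alpha)$ is within $\ell_n^r$ of the infimum. The triangle inequality gives (13).

Now draw $N$ synthetic validation observations, with $V$ uniform and channel $\tilde\kappa$. Conditionally on $\tilde\kappa$, apply Proposition 3.1 with
$$n=N,\qquad t=0,\qquad k=C_1h_0,\qquad h=8k,$$
and with $\zeta$ replaced by $\zeta+\Delta(\tilde\kappa,\kappa_Q)$. By (13), the risk is at most
$$C(h_0^s+\sigma h_0^r+\sigma\ell_n^r+\sigma\zeta)\le C(h_0^s+\sigma\zeta).$$
Averaging over the synthetic sample removes the randomization without increasing the risk. This proves the upper bound in (8).

*Matching.* Put $x=m^{-1/(D+\eta)}$. We show that $\sigma x^{r+t}\le\delta$ in the three listed cases. This is immediate if $r+t=0$ or $x\le\sigma$, which covers cases 2 and 3.

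In case 1, take $\eta$ so small that also $r+t\ge\{D(s-1)+\eta s\}/(2s+D)$. For $\sigma<x\le1$,
$$\frac{\sigma x^{r+t}}{(\sigma^2/m)^{s/(2s+D)}}\le x^{\,r+t-\{D(s-1)+\eta s\}/(2s+D)}\le1 .$$
If $m=N$, this bounds $\sigma x^{r+t}$ by $N^{-s/(2s+D)}$. If $m=n$, it bounds $\sigma x^{r+t}$ by $h_n^s$. In that case also $\sigma x^{r+t}\le\sigma\ell_n^r$, so $\sigma x^{r+t}\le v_n$. ∎

### Proof of Theorem 3.1: lower bound

We bound $R$ from below by each term of $\delta$. Throughout, $|g|\le1/2$, and $Y\in\{-1,1\}$ has conditional mean $g(V)$ given $(V,U)$. The law of $(Y,U)$ is then determined by the two measures $P(U\in\cdot)$ and $P[g(V);U\in\cdot]$. Only the first covariate is mismeasured.

We use Assouad's lemma [19] in the following form. Suppose that $g_\vartheta=g_0+\sum_i\vartheta_i\phi_i$ for $\vartheta\in\{0,1\}^I$, where the $\phi_i$ have disjoint supports and equal norms. Suppose also that changing one coordinate of $\vartheta$ changes the law of the data by at most one in Kullback–Leibler divergence. Then $R^2\ge c\sum_i\|\phi_i\|^2$.

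**(a) The term $N^{-s/(2s+D)}$.** Take $\xi=0$ and $p=q=1$. Use smooth bumps of height $ch^s$ on a grid of mesh comparable to $h=N^{-1/(2s+D)}$. Neighbouring hypotheses have divergence at most $Cc^2Nh^{2s+D}\le1$, and Assouad's lemma applies.

**A family of channels.** In (b)–(d), all functions depend only on $x=v_1$. The other coordinates are uniform and independent, and $q=1$. Let $\omega=\lceil4/\sigma\rceil$ and
$$\Omega=\{\omega-1,\ \omega,\ \omega+1,\ 2\omega-1,\ 2\omega,\ 2\omega+1\}.$$
Let $\nu$ be the sum of independent symmetric variables $\pm1/(4l)$, one for each $l\in\Omega$. Then $|\nu|\le\sigma/2$. The function $\hat\nu(l)=Ee^{-2\pi il\nu}$ vanishes for $|l|\in\Omega$.

Given a function $b$ with $|b|\le1$, put
$$W_1=X_1+\tfrac\sigma2\,\iota+\nu .$$
Here $\iota=\pm1$ has conditional mean $b(X_1)$, and $\nu$ is independent of $(V,\iota)$. Then $|\xi|_1\le1$. Each $\mu_\alpha$ is an affine function of $b$, with coefficients bounded by one. So (A3) holds whenever $b\in\mathcal H(r,1)$.

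For any bounded $F$, with Fourier coefficients $\hat F(l)$,
$$\int F(x)E[e^{-2\pi ilW_1}\mid X_1=x]\,dx=\hat\nu(l)\big\{\cos(\pi l\sigma)\hat F(l)-i\sin(\pi l\sigma)\widehat{bF}(l)\big\}.\tag{14}$$
Two models thus give the same primary law if (14) agrees between them, for every $l$, for both $F=p$ and $F=gp$. If they also share $Q$, then $R$ is at least half the distance between their regression functions. Below, $\beta>0$ is a small constant.

**(b) The term $\sigma^s$.** Take $b=0$ in both populations, $p=1$, and $g=\pm\beta\omega^{-s}\cos(2\pi\omega x)$. For $F=g$, (14) vanishes identically. Hence $R\ge c\sigma^s$.

**(c) The term $\sigma^{1+r+t}$.** Put $\epsilon_1=\beta\omega^{-r}$ and $\epsilon_2=\beta\omega^{-t}$. In both populations use $b=\epsilon_1\cos(2\pi\omega x)$. Compare the two primary models
$$p_1=1+\epsilon_2\cos(2\pi\omega x),\qquad g_1=\beta\cos(2\pi x),$$
$$p_0=1,\qquad g_0=g_1+\tfrac12\beta\epsilon_1\epsilon_2\tan(\pi\sigma)\sin(2\pi x).$$
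Both satisfy (A1)–(A4) with $\zeta=0$.

For $F=p_1-p_0$, the frequencies of $F$ are $\pm\omega$, and those of $bF$ are $0$ and $\pm2\omega$. At $l=0$ the sine in (14) vanishes, and at the other frequencies $\hat\nu$ does. So (14) is zero.

For $F=g_1p_1-g_0p_0$, every frequency of $F$ and of $bF$ satisfies $|l|\in\Omega$ or $|l|=1$. At $l=1$,
$$\hat F(1)=\tfrac i4\beta\epsilon_1\epsilon_2\tan(\pi\sigma),\qquad \widehat{bF}(1)=\tfrac14\beta\epsilon_1\epsilon_2 .$$
The two terms in (14) cancel, and the case $l=-1$ follows by conjugation.

The two models therefore generate identical data, whatever $N$ and $n$. Hence $R\ge\|g_0-g_1\|/2\ge c\sigma^{1+r+t}$.

**(d) The term $\sigma\zeta$.** Take $p=1$, and $b=0$ in the validation population. In one primary model, take $b=\zeta/2$ and $g_1=\beta\cos(2\pi x)$. In the other, take $b=0$ and
$$g_0=g_1+\tfrac12\beta\zeta\tan(\pi\sigma)\sin(2\pi x).$$
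Both satisfy (A4), and by (14) their primary laws agree. Hence $R\ge c\sigma\zeta$.

**(e) The term $v_n$.** Write $h=h_*\le1$. By (12), $v_n\le\min(h^s,\sigma h^r)$. If $h\le12\sigma$, the claim follows from (b). So assume $h>12\sigma$.

Choose $g_0\in\mathcal H(s,L/2)$ with $|g_0|\le1/4$ and $g_0(v)=\beta v_1$ for $1/8\le v_1\le7/8$. Place at least $ch^{-D}$ disjoint cubes of side $h/4$ in the slab $1/4\le v_1\le3/4$. Let $\phi_i$ be a rescaled copy of a fixed smooth bump, of height $c_1v_n$, supported in the middle third of cube $i$. Put
$$f=\sum_i\vartheta_i\phi_i,\qquad g_\vartheta=g_0+f .$$
For small $c_1$, we have $g_\vartheta\in\mathcal H(s,L)$ and $|g_\vartheta|\le1/2$.

In both populations, let $U$ be uniform and $V=U+\sigma\iota\,\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. The sign $\iota=\pm1$ has conditional mean
$$b_\vartheta(u)=-\frac{f(u+\sigma\mathbf e_1)+f(u-\sigma\mathbf e_1)}{2\beta\sigma+f(u+\sigma\mathbf e_1)-f(u-\sigma\mathbf e_1)}$$
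given $U=u$. This function vanishes outside the cubes. On cube $i$ it depends only on $\vartheta_i$.

We check the assumptions. The denominator divided by $\sigma$ equals $2\beta$ plus $c_1v_n/h$ times a function of $u/h$ with uniformly bounded derivatives of each order. Also $v_n/h\le1$. So on each cube, $b_\vartheta$ equals $c_1v_n/\sigma$ times a compactly supported function of $u/h$ with uniformly bounded derivatives of each order. Therefore $\|b_\vartheta\|_\infty\le Cc_1v_n/\sigma$, and the Hölder-$r$ norm of $b_\vartheta$ is at most $Cc_1v_n/(\sigma h^r)\le Cc_1$.

Direct calculation gives
$$p(v)=q(v)=1+\tfrac12\{b_\vartheta(v-\sigma\mathbf e_1)-b_\vartheta(v+\sigma\mathbf e_1)\},$$
$$E[\iota\mid V=v]=\frac{b_\vartheta(v-\sigma\mathbf e_1)+b_\vartheta(v+\sigma\mathbf e_1)}{2p(v)} .$$
So (A2)–(A4) hold for small $c_1$, with $\rho=1$ and $\zeta=0$.

By the choice of $b_\vartheta$,
$$E[g_\vartheta(V)\mid U=u]=\tfrac12\{g_0(u+\sigma\mathbf e_1)+g_0(u-\sigma\mathbf e_1)\}.$$
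Thus the primary law does not depend on $\vartheta$. Changing one coordinate of $\vartheta$ changes the law of the validation sample by at most
$$Cnh^D(c_1v_n/\sigma)^2=Cc_1^2\le1$$
in Kullback–Leibler divergence. Assouad's lemma gives $R\ge cv_n$.

Combining (a)–(e) proves $R\ge c\delta$. ∎

### Proof of Corollary 3.1

For (i), case 2 of Theorem 3.1 gives the rate. The synthetic-sample estimator with the channel $\xi=0$ attains it. Its analysis for $r=0$ uses neither the validation data nor the inequality $h_0<\ell_n$.

For (ii), constructions (a), (b) and (e) all have $q=p$. Conversely, $\rho=1$ satisfies (A2) with $t=s-1$, and this value falls under case 1 of the theorem. Hence
$$R_{\rm same}\asymp N^{-s/(2s+D)}+\sigma^s+v_n .$$
If $r+t\ge s-1$, case 1 gives the same order for $R$. If $r+t<s-1$, choose $N$ and $n$ so large that $R_{\rm same}\le C\sigma^s$. Then $R/R_{\rm same}\ge c\,\sigma^{1+r+t-s}$, which is unbounded as $\sigma\to0$. ∎
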